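# Stitching on Trees: Minimax Off-Policy Evaluation When the Markov Abstraction Is an Unknown Cut of a Known Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov state abstraction reduces off-policy evaluation (OPE) to a small tabular problem, but one rarely knows which abstraction is Markov. We show that it need not be identified when the candidates are the cuts of a known tree. Consider horizon $T$, finitely many actions, and rewards in $[0,1]$. Suppose that an unknown cut with $K$ abstract state-action pairs is Markov, and that the evaluation policy visits each pair at most $C$ times as often as the behavior policy. For $\gamma\in(0,1)$, a matching procedure that knows $C$, but neither the cut nor the behavior policy, reassembles $n$ logged episodes into $\lfloor(1-\gamma)n/C\rfloor$ new ones. All but $2TK/\gamma$ of them, in expectation, have the abstract states, actions, and rewards of *independent on-policy episodes*. At every instance where a worst-covered pair has a random outcome, this conversion rate is locally optimal, even if the cut is known. For fixed $T$, $K$, and $C$, averaging the returns attains the minimax mean squared error $(1+o(1))CT^2/(4n)$, so not knowing the abstraction costs nothing to first order. The tree is needed: if two candidates have non-nested cells with an infinite overlap, constant accuracy requires $\Omega(2^{T/2})$ episodes even with $C=4$.

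## 1 Introduction

*Off-policy evaluation* (OPE) estimates the performance of a policy $\pi_e$ from episodes generated by another policy $\pi_b$. Importance sampling needs no model, but its variance can be exponential in the horizon [17]. Tabular models avoid this cost when there are few states [25].

Chaudhari et al. [2] connect the two approaches through *abstract reward processes* (ARPs), which are tabular models over a state abstraction $\phi$, fitted with clipped importance weights. Their experiments show that a well-chosen abstraction and clipping length can be very accurate. They leave open how to make the choice, and call this problem *abstraction discovery for OPE*.

The difficulty is that the Markov property is not monotone. A coarser abstraction can lose information that matters. A finer one can add a feature that is not Markov, and the fitted model may then drift into cells that the data barely cover [9]. Existing selection rules test nested candidates against each other, and their guarantees pay for the size of the selected model at order $n^{-1/2}$ [10, 13]. We therefore ask: *when can an estimator that does not know the Markov abstraction match one that does?*

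We show that it can, to first order, whenever the candidates are cuts of one tree. Examples include the levels and prunings of a hierarchical clustering, and windows of recent observations of unknown length. In this setting the logged data can be converted into on-policy data, which gives more than an estimate of the mean return.

**Idea Summary:** We run $N$ artificial episodes, called *walkers*, in parallel. At each time every walker draws an action from $\pi_e$ and borrows an unused logged transition with that action. Walkers are matched to transitions from the bottom of the tree upward, so a walker leaves a cell only when that cell has no transitions left.

This property holds for all cells at once, and hence for those of the unknown Markov abstraction. Within such a cell, all logged transitions have the same abstract outcome distribution, so it does not matter which one is borrowed. Coverage keeps these cells supplied if $N$ is slightly below $n/C$.

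Rare cells still run out. The displaced walkers can then displace others, and a direct accounting lets the damage double at each step. A coupling that relabels walkers within cells shows that it only adds up.

**Contributions:** Let $K$ count the abstract state-action pairs over all $T$ steps, and let $C$ bound their visitation ratios. Results (1) and (2) assume that some cut of the given tree is Markov.

1. *A reduction from off-policy to on-policy data.* Given $C$, the procedure produces nearly $n/C$ on-policy abstract episodes. The expected number of exceptions does not depend on $n$, the number of ground states, or the number of candidates (Theorem 3.2). The rate $1/C$ is locally optimal whenever a worst-covered pair has a random outcome (Theorem 3.3).
2. *The exact minimax risk.* For fixed $T,K,C$, the risk is asymptotic to $CT^2/(4n)$, with or without knowledge of the abstraction (Theorem 4.1). For large $n$, not knowing $C$ costs at most a factor of order $\sqrt{\log\log C}$ in the error at fixed confidence (Corollary 4.4).
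3. *Guarantees without a Markov cut.* The estimator satisfies an oracle inequality over all cuts (Theorem 4.2). With dyadic cubes and a known ground-level coverage bound, it is consistent for every MDP on $[0,1]^d$ (Corollary 4.3).
4. *A converse.* Two candidates with non-nested cells and an infinite overlap force an exponential sample size, even when one of them is an exact bisimulation (Theorem 4.5).

## 2 Background and Notation

We consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, and times $t=0,\dots,T-1$. Write $X_t=(S_t,A_t)$. Given the past, $(R_t,S_{t+1})$ is drawn from a kernel $p_t(\cdot\mid X_t)$, and $R_t\in[0,1]$.

The evaluation policy $\pi_e$ is known and Markov, and may depend on time. Its performance is $J:=\mathbb E[\sum_tR_t;\pi_e]$. The data are $n$ independent episodes $(S_t^i,A_t^i,R_t^i)_t$ from a behavior policy $\pi_b$, which may be unknown and may depend on the history of its own episode.

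A policy is *$C$-covered* if, for every $t$, the law of $X_t$ under that policy is at most $C$ times its law under $\pi_b$.

**Trees and cuts:** Two sets *cross* if they intersect and neither contains the other. A *tree* $\mathcal T$ is a countable family of measurable subsets of $\mathcal S$, no two of which cross. Its depth may be infinite. A *cut* is a finite partition of $\mathcal S$ into members of $\mathcal T$, called cells. The state space and the tree may vary with $t$, which we omit from the notation.

An *abstraction from $\mathcal T$* is a sequence $\phi=(\phi_0,\dots,\phi_{T-1})$ of cuts, where $\phi_t(s)$ is the cell containing $s$. Its *size* is $K:=|\mathcal A|\sum_t|\phi_t|$.

The *abstract pair* at time $t$ is $Z_t:=(\phi_t(S_t),A_t)$. We identify an abstract pair with the set of state-action pairs it contains, and take $\phi_T$ and $Z_T$ to be constant. The *abstract episode* is $(Z_0,R_0,\dots,Z_{T-1},R_{T-1})$. Define

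$$
q_t(z):=\Pr(Z_t=z;\pi_e),\qquad \mu_t(z):=\Pr(Z_t=z;\pi_b),\qquad C_\phi:=\max_{t,z:\,q_t(z)>0}\frac{q_t(z)}{\mu_t(z)} .
$$

Always $C_\phi\ge1$, and $C_\phi\le C$ if $\pi_e$ is $C$-covered.

### 2.1 Abstract Reward Processes and Markov Abstractions

Let $P_t(\cdot\mid x)$ be the law of the *outcome* $(R_t,Z_{t+1})$ given $X_t=x$, when the next action is drawn from $\pi_e$. For $q_t(z)>0$, let

$$
Q_t(\cdot\mid z):=\mathbb E[P_t(\cdot\mid X_t)\mid Z_t=z;\pi_e].
$$

The ARP of $\phi$ is the Markov process with initial law $q_0$ and kernels $Q_t$. It is a time-indexed version of the process in [2]. By induction on $t$, the pair $(Z_t,R_t)$ has the same law in the ARP as under $\pi_e$. Its expected return is therefore $J$ for every $\phi$, as in [2, Theorem 3.1].

**Definition 2.1.** For $x\in z$ with $q_t(z)>0$, the *defect* of $x$ is $\delta_t(x):=\mathrm{TV}\big(P_t(\cdot\mid x),Q_t(\cdot\mid z)\big)$. The abstraction is *Markov* if all defects are zero.

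If $\phi$ is Markov, an episode of its ARP has the law of an abstract episode of $\pi_e$.

A *bisimulation* is an abstraction for which the law of $(R_t,\phi_{t+1}(S_{t+1}))$ given $(s,a)$ depends only on $(\phi_t(s),a)$. A bisimulation is Markov whenever $\pi_e$ acts on abstract states.

Definition 2.1 conditions on the ground state. The condition in [2, Definition 4.2] asks only that the abstract state sequence be Markov of order $c$ under both policies, which the one-cell abstraction always satisfies. That condition does not suffice for the clipped consistency claim in [2, Theorem 4.3] as stated. For a counterexample, take $T=2$, $S_1=A_0\in\{0,1\}$, $R_0=0$, and $R_1=S_1$. At time 0, let $\pi_b$ be uniform and let $\pi_e$ choose 1. Let the policies agree at time 1. With one cell and $c=1$, the clipped estimate converges to $1/2$, whereas $J=1$.

## 3 Stitching on a Tree

> **Algorithm 1:** $\textsf{Stitch}(\mathcal T,N)$, for $1\le N\le n$.
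>
> Place walker $j$ at $\sigma_0^j:=S_0^j$, for $j=1,\dots,N$. For $t=0,\dots,T-1$:
>
> 1. Each walker independently draws $a_t^j\sim\pi_e(\cdot\mid\sigma_t^j)$.
> 2. The *items* are the $N$ walkers, located at $(\sigma_t^j,a_t^j)$, and the $n$ logged steps, located at $X_t^i$. Each set $D\times\{a\}$, with $D\in\mathcal T$ and $a\in\mathcal A$, selects a group of items. List the distinct groups, together with the group of all items, in order of increasing size.
> 3. In each group in turn, pair unmatched walkers with unmatched logged steps until one kind runs out. Break ties by index.
> 4. A walker $j$ matched to step $i$ receives $r_t^j:=R_t^i$ and moves to $\sigma_{t+1}^j:=S_{t+1}^i$.
>
> Return the $N$ episodes $(\sigma_t^j,a_t^j,r_t^j)_t$.

Every walker is matched because $N\le n$. The groups do not cross, so there are at most $2(n+N)$ nonempty ones, however large the tree is. The algorithm fits no model and uses no importance ratios.

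**Lemma 3.1.** *Fix $t$, $D\in\mathcal T$, and $a\in\mathcal A$. If $D\times\{a\}$ contains $w$ walkers and $m$ logged steps, then exactly $\min(w,m)$ of these walkers are matched inside it.*

*Proof.* Each group processed earlier is contained in this group or disjoint from it. So none of its items has been matched outside it when its turn ends, and by then one kind has run out. ∎

**Stitched Episodes Are On-Policy:** The next theorem is our main result. The abstraction $\phi$ in its statement is not an input to the algorithm.

**Theorem 3.2.** *Let $\phi$ be a Markov abstraction from $\mathcal T$ of size $K$. Let $\gamma>0$ and $1\le N\le e^{-\gamma}n/C_\phi$. The output of $\textsf{Stitch}(\mathcal T,N)$ can be coupled with $N$ independent abstract episodes of $\pi_e$ so that the number $V$ of walkers whose abstract episode differs from its partner satisfies*

$$
\mathbb EV\le\frac{2TK}{\gamma},\qquad
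\Pr(V>0)\le K\exp\!\Big(-\tfrac12\,n\mu_{\min}\,(1-e^{-\gamma/2})^2\Big),
$$

*where $\mu_{\min}:=\min\{\mu_t(z):q_t(z)>0\}$.*

*Proof.* See Appendix B.2.

The first bound holds however rare the cells are. The second says that, for a fixed instance and fixed $\gamma$, the entire sample is on-policy except with exponentially small probability. Neither bound concerns the ground states of the walkers, whose distribution within a cell can be far from that of $\pi_e$.

Methods designed for on-policy data can therefore be applied to the stitched abstract episodes. For example, let $F$ be the distribution function of the return of $\pi_e$, and let $\widehat F$ be its empirical version from the walkers. The Dvoretzky–Kiefer–Wolfowitz inequality gives

$$
\mathbb E\sup_y|\widehat F(y)-F(y)|\le\sqrt{\frac{\pi}{2N}}+\frac{2TK}{\gamma N}.
$$

### 3.1 The Conversion Rate Is Optimal

Theorem 3.2 produces almost one on-policy episode for every $C_\phi$ logged episodes. The following converse applies to each instance separately.

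**Theorem 3.3.** *Let $\phi$ be Markov for an MDP $M$, with $C_\phi<\infty$. Fix $(t,z)$ with $q_t(z)>0$, and suppose that $(R_t,\phi_{t+1}(S_{t+1}))$ is not almost surely constant given $Z_t=z$. There are MDPs $M_\theta$, defined for small $\theta\ge0$, with $M_0=M$ and the following properties.*

1. *The abstraction $\phi$ is Markov for $M_\theta$, with coefficient $C_\phi(1+O(\theta))$.*
2. *Suppose a procedure turns $n$ logged episodes into $N_n$ abstract episodes. Suppose that, under both $M$ and $M_{1/\sqrt n}$, its output can be coupled with independent on-policy abstract episodes so that $o(\sqrt n)$ differ in expectation. Then*
$$
\limsup_n N_n/n\le\mu_t(z)/q_t(z).
$$

*This holds even if the procedure knows $\phi$, $\pi_b$, and the family $(M_\theta)$.*

*Proof.* See Appendix B.3.

If $\phi$ comes from $\mathcal T$, then Algorithm 1 with $N_n=\lfloor e^{-n^{-1/4}}n/C_\phi\rfloor$ meets the requirement in part 2. To see this, apply Theorem 3.2 to both MDPs with $\gamma=n^{-1/4}/2$. Hence, when the maximum defining $C_\phi$ is attained at a pair with a random outcome, the best conversion rate is exactly $1/C_\phi$, whether or not $\phi$ is known.

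## 4 Off-Policy Evaluation with Stitched Episodes

Estimate $J$ by the average return of the walkers,

$$
\widehat J_N:=\frac1N\sum_{j=1}^N\sum_tr_t^j .
$$

**Theorem 4.1.** *(a) Under the conditions of Theorem 3.2,*

$$
\big(\mathbb E(\widehat J_N-J)^2\big)^{1/2}\le\frac{T}{2\sqrt N}+\frac{3TK}{\gamma N}.
$$

*(b) Fix $T$, $K$, $C\ge1$, and $|\mathcal A|\ge2$. Suppose $\mathcal T$ has a cut $\psi$ with $|\psi|\ge2$ and $|\mathcal A|T|\psi|\le K$. Let $\mathcal R_n$ be the minimax mean squared error over all instances $(M,\pi_b,\pi_e)$ that have a Markov abstraction $\phi$ from $\mathcal T$ with size at most $K$ and $C_\phi\le C$. Then*

$$
\lim_{n\to\infty}n\,\mathcal R_n=\frac{CT^2}{4}.
$$

*The estimator $\widehat J_N$ with $N=\lfloor e^{-n^{-1/4}}n/C\rfloor$ attains this limit. The limit is unchanged if $\phi$ and $\pi_b$ are revealed to the estimator.*

*Proof.* See Appendix B.4.

The size of the abstraction enters only the lower-order term. The number of candidates does not enter at all.

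### 4.1 Robustness: No Markov Cut, Unknown Coverage

The next bound makes no Markov or coverage assumption. It holds for every abstraction from the tree, and so for the best one.

**Theorem 4.2.** *Let $1\le N\le n$ and $\gamma>0$, and let $\phi$ be any abstraction from $\mathcal T$. For each $t$, let $G_t$ be any set of abstract pairs with $0<Nq_t(z)\le e^{-\gamma}n\mu_t(z)$. Then*

$$
\mathbb E|\widehat J_N-J|\le\frac T{2\sqrt N}+T\sum_t\Big(\frac{2|G_t|}{\gamma N}+q_t(G_t^c)+\Delta_t\Big),
$$

*where*

$$
\Delta_t:=\min\Big\{\sup_{x\in z\in G_t}\delta_t(x),\ \frac nN\,\mathbb E\big[\delta_t(X_t)\mathbf 1\{Z_t\in G_t\};\pi_b\big]\Big\},
$$

*and an empty supremum is zero.*

*Proof.* See Appendix B.2.

The three terms in the sum account for the size of the abstraction, its poorly covered mass, and its departure from the Markov property.

Defects are measured in total variation, so it helps to have finitely many reward values. Replacing each logged reward $R$ by a Bernoulli($R$) draw achieves this and preserves $J$.

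**Corollary 4.3.** *Let $\mathcal S=[0,1]^d$, let $\mathcal T$ consist of the dyadic cubes, and let rewards take finitely many values. If $\pi_e$ is $C$-covered and $N=\lfloor n/(2C)\rfloor$, then $\mathbb E|\widehat J_N-J|\to0$. No smoothness of the MDP or the policies is required.*

*Proof.* See Appendix B.5.

The only tuning parameter is $N$, which can be chosen by Lepski's method, as used for OPE by Su et al. [21]. Fix $\alpha\in(0,1)$. For each $j\ge1$ such that $N_j:=2^{\lfloor\log_2n\rfloor-j}\ge\sqrt n$, form the interval

$$
I_j:=\widehat J_{N_j}\pm2T\sqrt{\log(4j^2/\alpha)/N_j}.
$$

Take the smallest $j$ for which $\bigcap_{l\ge j}I_l$ is nonempty, and let $\widehat J$ be the midpoint of that intersection.

**Corollary 4.4.** *Let $\phi$ be a Markov abstraction from $\mathcal T$ of size $K$, and let $n\ge64C_\phi^2$. With probability at least $1-\alpha-10Kn^{-1/4}$,*

$$
|\widehat J-J|\le12\,T\sqrt{\frac{C_\phi}{n}\log\frac{4\log_2^2(4C_\phi)}{\alpha}} .
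$$

*Proof.* See Appendix B.6.

This estimator is given none of $\phi$, $K$, $C_\phi$, and $\pi_b$.

### 4.2 Which Families of $\phi$'s Can Be Searched?

**Unknown resolution:** The clusters of a hierarchical clustering, built on separate data, form a tree. Our results compete with all of its prunings, including those that vary with time and use different resolutions in different regions.

**Unknown memory:** Let the state be the observed history, and fix a finite-valued summary of each observation. Group together histories that share their last $c$ summaries and the actions between them. As $c$ varies, these groups form a tree. Its cuts include all fixed window lengths and all variable-length contexts [1]. So the memory length need not be chosen either.

**Candidates that cross:** Separate runs of $k$-means, as used in [2], can produce crossing cells. A single crossing is enough to change the answer.

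**Theorem 4.5.** *Let $T\ge4$ and $\mathcal A=\{0,1\}$. Let $\pi_b$ be uniform, and let $\pi_e$ always choose 1. Let $\phi^0,\phi^1$ be finite measurable partitions with cells $D_0\in\phi^0$ and $D_1\in\phi^1$ that cross and have an infinite intersection. Consider the MDPs in which $\phi^0$ or $\phi^1$, used at all times, is a bisimulation.*

*(a) If an estimator has expected absolute error at most $1/10$ on all such MDPs in which $\pi_e$ is $4$-covered, then $n>2^{\lfloor T/2\rfloor}/16$.*

*(b) If it has this accuracy on all such MDPs in which every policy is $24T$-covered, then $n>2^{\lfloor\sqrt T\rfloor}/(12\sqrt T)$.*

*Proof.* See Appendix B.7.

Consider any countable family of finite partitions in which every nonempty intersection of two cells is infinite. If no cells cross, Theorem 4.1 applies. Otherwise Theorem 4.5 applies. Even two different thresholds on the real line fall in the second case.

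The common refinement of $\phi^0$ and $\phi^1$ refines a bisimulation in all of the hard instances. Knowing a small refinement of a Markov abstraction is therefore not enough, and Theorem 4.1 cannot be obtained by fitting an ARP on a sufficiently fine partition.

## 5 Related Work

**Stitching:** Fonteneau et al. [3] introduced artificial trajectories built from nearest logged transitions without replacement, and analyzed them under Lipschitz assumptions. Giegrich et al. [5] study a nearest-neighbor resampling variant. Mandel et al. [15] keep a queue of logged transitions for each pair in a known discrete state-action space, which reproduces the true process until a queue empties.

Algorithm 1 builds on these ideas, and bottom-up matching on a tree is itself standard. To our knowledge, the adaptation to an unknown Markov cut, the control of exhausted cells, and the sharp conversion rate are new.

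**Selecting abstractions:** Hallak et al. [7] give asymptotic selection guarantees, and Jiang et al. [10] give finite-sample guarantees for nested abstractions. Lee et al. [13] treat nested function classes under all-policy coverage. Their regret bound has order $\sqrt{\log|\mathcal F|/n}$, where $\mathcal F$ is the smallest complete class. They also discuss why nesting is needed for general classes.

These works address model identification or policy optimization, whereas we evaluate a fixed policy. For that task we allow all cuts of an infinite tree, need coverage only of $\pi_e$, and remove the abstraction's size from the leading term. Tournament methods [23, 24] compare arbitrary candidates, but Theorem 4.5 shows that they need more than the coverage assumed here.

**Known representations:** For a known finite state space, efficient estimators are available [11, 25]. Abstractions for OPE are also studied in [8, 18]. Recent methods reweight data forward in time against a given value class [14], model the occupancy ratio [22], or assume known linear features under target coverage [26].

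**Lower bounds:** Our construction for Theorem 4.5 uses the hidden subsets of Foster et al. [4]. It also uses the resetting behavior policy and the drift of aggregated models from Jia et al. [9]. Their lower bounds assume a realizable value function. Ours hold under the stronger promise of an exact bisimulation, for any prescribed crossing pair with an infinite overlap.

## 6 Discussion and Conclusion

When the candidate abstractions form a tree and one of them is Markov, logged episodes can be converted into on-policy abstract episodes without finding that abstraction. The resulting estimator has the first-order minimax risk of an oracle that knows it. This gives a reason to organize candidate abstractions hierarchically.

Several limitations remain.

- The estimator is minimax, but it need not attain the semiparametric efficiency bound at each instance.
- We do not claim that the lower-order terms, or the sample size needed in Corollary 4.4, are optimal.
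- Transitions are matched within a time step. Pooling them across time, as the ARPs of [2] do, would allow weaker coverage but creates dependence that our coupling does not handle.
- The results are theoretical. We have not tested how closely trees learned in practice contain a Markov cut.

## A Preliminaries

**Maximal coupling [19].** Given a draw from $P$, independent randomness can be used to generate a draw from $Q$ that differs from it with probability $\mathrm{TV}(P,Q)$.

**Concentration [16, 20].** The mean of $N$ independent variables in $[0,T]$ deviates from its expectation by more than $T\sqrt{u/(2N)}$ with probability at most $2e^{-u}$. The empirical distribution function of $N$ i.i.d. variables satisfies $\Pr(\sup|\widehat F-F|>u)\le2e^{-2Nu^2}$.

**Two-point bound [12].** For laws $\mathbb P_0,\mathbb P_1$, numbers $J_0,J_1$, and any estimator,

$$
\mathbb E_0|\widehat J-J_0|+\mathbb E_1|\widehat J-J_1|\ge|J_1-J_0|\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).
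$$

**The van Trees inequality [6].** Suppose a regular one-parameter model has Fisher information at most $I$ on an interval of half-length $u$. Using the squared-cosine prior, every estimator of the parameter has worst-case mean squared error at least $(I+\pi^2/u^2)^{-1}$ on that interval.

**Lemma A.1.** *Let $X\sim\mathrm{Bin}(N,q)$ and $Y\sim\mathrm{Bin}(n,\mu)$ have any joint law, with $Nq\le e^{-\gamma}n\mu$ and $\gamma>0$. Then $(X-Y)^+$ has mean at most $2/\gamma$ and $L^2$ norm at most $3/\gamma$. Moreover,*

$$
\Pr(X>Y)\le\exp\big(-\tfrac12n\mu(1-e^{-\gamma/2})^2\big).
$$

*Proof.* For $\lambda\ge0$, the Cauchy–Schwarz inequality and $1+y\le e^y$ give

$$
\begin{aligned}
\mathbb Ee^{\lambda(X-Y)/2}
&\le\exp\Big(\tfrac12\big[Nq(e^\lambda-1)-n\mu(1-e^{-\lambda})\big]\Big)\\
&\le\exp\Big(-\tfrac12n\mu(1-e^{-\lambda})(1-e^{\lambda-\gamma})\Big).
\end{aligned}
$$

Taking $\lambda=\gamma$ yields $\Pr(X-Y\ge u)\le e^{-\gamma u/2}$. Integrating shows that $(X-Y)^+$ has mean at most $2/\gamma$ and second moment at most $8/\gamma^2$. Taking $\lambda=\gamma/2$ gives the last claim. ∎

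## B Proofs of Theoretical Results

### B.1 The Coupling

Fix $\phi$, $N$, $\gamma$, and $(G_t)$ as in Theorem 4.2. Let $n_t(z)$ be the number of logged steps in $z$ at time $t$, so that $n_t(z)\sim\mathrm{Bin}(n,\mu_t(z))$.

**Proposition B.1.** *On an extension of the probability space, there are two families of ARP episodes, each consisting of $N$ independent episodes, and a random variable*

$$
U=\sum_t\Big[\sum_{z\in G_t}\big(N_t(z)-n_t(z)\big)^++\sum_{z\notin G_t}N_t(z)+F_t\Big],\tag{1}
$$

*where $N_t(z)\sim\mathrm{Bin}(N,q_t(z))$, $F_t\ge0$, and $\mathbb EF_t\le N\Delta_t$, such that:*

1. *the total reward of the walkers differs from that of the first family by at most $TU$;*
2. *at most $TU$ walkers have an abstract episode different from the episode with the same index in the second family.*

*Proof.* We call the ARP episodes *ghosts* and construct them along with the algorithm. Write $Z_t^j=(\phi_t(\sigma_t^j),a_t^j)$ for the abstract pair of walker $j$.

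Let $\mathcal G_t$ be generated by the logged episodes through $X_t^i$, the walkers through $a_t^j$, and all auxiliary randomness used before step $t$. The auxiliary variables introduced below use no later data. The matching $j\mapsto i(j)$ at time $t$ is $\mathcal G_t$-measurable and injective. Given $\mathcal G_t$, the outcomes $O_t^j:=(r_t^j,Z_{t+1}^j)$ are therefore independent, with laws $P_t(\cdot\mid X_t^{i(j)})$.

*Ideal outcomes.* Call walker $j$ *regular* at time $t$ if $Z_t^j\in G_t$ and its matched step lies in $Z_t^j$. This property is $\mathcal G_t$-measurable.

For each regular walker, use fresh independent randomness to generate $\widetilde O_t^j\sim Q_t(\cdot\mid Z_t^j)$, maximally coupled with $O_t^j$. The ideal outcomes $\widetilde O_t^j$ are independent given $\mathcal G_t$.

Call a regular walker *faithful* if $\widetilde O_t^j=O_t^j$. Let $F_t$ count the regular walkers that are not faithful. Then

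$$
\mathbb E[F_t\mid\mathcal G_t]=\sum_{j\text{ regular}}\delta_t(X_t^{i(j)}).
$$

The sum has at most $N$ terms, which come from distinct logged steps in $G_t$. Hence $\mathbb EF_t\le N\Delta_t$.

*First family.* Ghost $j$ starts at $Z_0^j$. These starting pairs are independent with law $q_0$. Initially all ghosts are *live*. We maintain the following invariant:

> At the start of step $t$, each abstract pair contains at least as many walkers as live ghosts.

Suppose $z\in G_t$ contains $g$ live ghosts and $w\ge g$ walkers. By Lemma 3.1 it contains

$$
\min(w,n_t(z))\ge\min(g,n_t(z))
$$

regular walkers. Using a $\mathcal G_t$-measurable rule, assign $\min(g,n_t(z))$ of its live ghosts to distinct regular walkers in $z$. This assignment is made afresh at every step.

An assigned ghost takes the ideal outcome of its walker. Every other ghost draws its outcome independently from $Q_t$, given its own current pair. A ghost remains live exactly when it is assigned to a faithful walker. It then shares that walker's reward and next abstract pair, which restores the invariant.

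Given $\mathcal G_t$, all ghosts make independent moves according to $Q_t$. They are thus $N$ independent ARP episodes. In particular, the number $N_t(z)$ of ghosts in $z$, live or not, is $\mathrm{Bin}(N,q_t(z))$.

A ghost stops being live at step $t$ for one of three reasons: it is in excess in a pair of $G_t$, it lies outside $G_t$, or its walker is unfaithful. These counts are bounded by the three terms in (1). Thus at least $N-U$ ghosts remain live throughout.

At each step, therefore, at least $N-U$ walkers are faithful and share their rewards with distinct ghosts. The remaining rewards lie in $[0,1]$, so the two reward totals at that step differ by at most $U$. Summing over $t$ proves claim 1.

*Second family.* Ghost $j$ again starts at $Z_0^j$, but now follows only walker $j$. If that walker was faithful at all earlier steps and is regular at step $t$, the ghost takes outcome $\widetilde O_t^j$. Otherwise it draws independently from $Q_t$. As before, these ghosts are independent ARP episodes.

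A walker that is faithful at every step has the same abstract episode as its ghost. The first construction showed that at most $U$ walkers fail to be faithful at any given step. This proves claim 2. ∎

### B.2 Stitched Episodes and the Oracle Inequality

*Proof of Theorem 3.2.* Take $G_t=\{z:q_t(z)>0\}$, which is allowed because $N\le e^{-\gamma}n/C_\phi$. Since $\phi$ is Markov, $F_t=0$ almost surely, and ghosts have the law of abstract episodes of $\pi_e$. Also, $N_t(z)=0$ almost surely outside $G_t$.

Thus $U$ is a sum of at most $K$ terms, each covered by Lemma A.1. Linearity, Minkowski's inequality, and a union bound give

$$
\mathbb EU\le\frac{2K}\gamma,\qquad\|U\|_2\le\frac{3K}\gamma,\qquad\Pr(U>0)\le Ke^{-n\mu_{\min}(1-e^{-\gamma/2})^2/2}.\tag{2}
$$

Claim 2 of Proposition B.1 gives $V\le TU$. ∎

*Proof of Theorem 4.2.* Let $\bar J$ be the average return of the first family. It averages $N$ independent variables in $[0,T]$, each with mean $J$. By claim 1,

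$$
|\widehat J_N-J|\le|\bar J-J|+\frac{TU}N,\qquad\|\bar J-J\|_2\le\frac T{2\sqrt N}.\tag{3}
$$

By (1) and Lemma A.1,

$$
\mathbb EU\le\sum_t\big(2|G_t|/\gamma+Nq_t(G_t^c)+N\Delta_t\big).
$$

Substituting into (3) completes the proof. ∎

### B.3 Optimality of the Conversion Rate

*Proof of Theorem 3.3.* Write $q=q_t(z)$ and $\mu=\mu_t(z)$. Choose a bounded function $h$ of $(R_t,\phi_{t+1}(S_{t+1}))$ with mean 0 and variance 1 given $Z_t=z$. Because $\phi$ is Markov, these moments are the same given any $X_t=x\in z$.

Define $M_\theta$ by multiplying $p_t(\cdot\mid x)$ by $1+\theta h$ for $x\in z$, leaving everything else unchanged. This is a valid kernel for small $\theta$.

Under either policy, the likelihood ratio of an episode is $1+\theta\xi$, where $\xi:=h\,\mathbf 1\{Z_t=z\}$. All visitation probabilities therefore change by factors $1+O(\theta)$. The same multiplier is applied at every $x\in z$, so $\phi$ remains Markov. This proves part 1.

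Set $\theta=n^{-1/2}$, and let $\Psi$ be the standard normal distribution function. Under $M$ and $\pi_b$, the variable $\xi$ is bounded, with mean 0 and variance $\mu$. The log likelihood ratio of the data is

$$
\log L_n=\sum_i\log(1+\theta\xi_i),
$$

which converges in law to $\mathcal N(-\mu/2,\mu)$. The total variation distance between the two data laws is consequently

$$
\mathbb E_M(1-L_n)^+\longrightarrow2\Psi(\sqrt\mu/2)-1.\tag{4}
$$

Suppose $N_n\ge an$ along a subsequence, for some $a>0$. Keep the first $N=\lfloor an\rfloor$ output episodes and compute

$$
W:=(Nq)^{-1/2}\sum_{j\le N}\xi_j .
$$

For independent on-policy episodes, $W$ converges in law to $\mathcal N(0,1)$ under $M$ and to $\mathcal N(\sqrt{aq},1)$ under $M_\theta$. The episodes that differ change $W$ by $o(1)$ in expectation, so the same limits hold for the procedure's output.

The probabilities of $\{W>\sqrt{aq}/2\}$ under the two MDPs thus differ in the limit by $2\Psi(\sqrt{aq}/2)-1$. This cannot exceed the limit in (4). Hence $aq\le\mu$. ∎

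### B.4 The Minimax Risk

*Proof of Theorem 4.1.* Part (a) follows from (2), (3), and Minkowski's inequality. With $\gamma=n^{-1/4}$, its second term is $O(n^{-3/4})$. Therefore $\limsup n\mathcal R_n\le CT^2/4$.

For the lower bound, choose a cell $D\in\psi$ and states $s_1\in D$ and $s_0\notin D$. Name two of the actions 0 and 1. Let $\pi_e$ always choose 1. Let $\pi_b$ choose 1 with probability $1/C$ at time 0, choosing 0 otherwise, and let it always choose 1 afterward. Episodes start at $s_1$, and the dynamics are as follows.

- At time 0, action 1 gives $(R_0,S_1)=(1,s_1)$ with probability $p$, and $(0,s_0)$ otherwise. Every other action gives $(0,s_0)$.
- At later times, states in $D$ give reward 1 and lead to $s_1$. Other states give reward 0 and lead to $s_0$.

Then $\psi$, used at all times, is Markov, with $C_\psi\le C$ and $J=Tp$. Neither $\psi$ nor $\pi_b$ depends on $p$.

The data have Fisher information $n/(Cp(1-p))$. Applying the van Trees inequality on $[\frac12-u,\frac12+u]$, for $0<u<\frac12$, gives

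$$
\mathcal R_n\ge T^2\Big(\frac{n}{C(1/4-u^2)}+\frac{\pi^2}{u^2}\Big)^{-1}.
$$

Multiply by $n$, let $n\to\infty$, and then let $u\to0$. ∎

### B.5 Consistency

*Proof of Corollary 4.3.* Fix $\theta\in(0,1)$. We choose dyadic cuts backward in time.

Once $\phi_{t+1}$ is fixed, $u(x):=P_t(\cdot\mid x)$ is a measurable probability vector with finitely many coordinates. The dyadic partitions generate the Borel sets. By martingale convergence, we can choose $\phi_t$ and a function $\bar u$, constant on its abstract pairs, such that

$$
\mathbb E\big[\|u(X_t)-\bar u(Z_t)\|_1;\pi_b\big]\le\theta^2 .
$$

Let $G_t:=\{z:q_t(z)>0,\ q_t(z)\ge\theta\mu_t(z)\}$. Then $q_t(G_t^c)\le\theta$. Since $\pi_e$ is $C$-covered, each $z\in G_t$ satisfies

$$
\|Q_t(\cdot\mid z)-\bar u(z)\|_1\le\frac{C}{\theta\mu_t(z)}\,\mathbb E\big[\|u(X_t)-\bar u(z)\|_1\mathbf 1\{Z_t=z\};\pi_b\big].
$$

The triangle inequality now gives

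$$
\mathbb E[\delta_t(X_t)\mathbf 1\{Z_t\in G_t\};\pi_b]\le(\theta^2+C\theta)/2 .
$$

Apply Theorem 4.2 with $\gamma=\log2$. The cuts do not depend on $n$, and $n/N\to2C$, so

$$
\limsup_n\mathbb E|\widehat J_N-J|\le T^2\big(\theta+C\theta^2+C^2\theta\big).
$$

Let $\theta\to0$. ∎

### B.6 Unknown Coverage

*Proof of Corollary 4.4.* Let $j_*:=\lceil\log_2(2C_\phi)\rceil$ and $u_j:=\log(4j^2/\alpha)>1$. Since $N_{j_*}>n/(8C_\phi)\ge\sqrt n$, the index $j_*$ is among those considered. For $j\ge j_*$, Theorem 3.2 applies with $\gamma=\log2$.

By (3), $J\in I_j$ whenever

$$
|\bar J-J|\le T\sqrt{u_j/(2N_j)}\qquad\text{and}\qquad U\le\sqrt{N_j}.
$$

Hoeffding's inequality bounds the probability that the first condition fails by $\alpha/(2j^2)$. Markov's inequality and (2) bound the probability that the second fails by $2K/(\sqrt{N_j}\log2)$. Summed over $j\ge j_*$, these probabilities are at most

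$$
\alpha+\frac{2Kn^{-1/4}}{(1-2^{-1/2})\log2}\le\alpha+10Kn^{-1/4}.
$$

On the complementary event, all $I_j$ with $j\ge j_*$ contain $J$. The selected index is then at most $j_*$, so $\widehat J\in I_{j_*}$. Hence

$$
|\widehat J-J|\le4T\sqrt{u_{j_*}/N_{j_*}}\le12T\sqrt{C_\phi u_{j_*}/n}.
$$

Finally, $j_*\le\log_2(4C_\phi)$. ∎

### B.7 Crossing Candidates

*Proof of Theorem 4.5.* We construct two worlds $\omega\in\{0,1\}$, with $\phi^\omega$ a bisimulation in world $\omega$.

**States.** Choose $s_0\in D_0\setminus D_1$, $s_1\in D_1\setminus D_0$, and a set $O\subset D_0\cap D_1$ with $2\Lambda$ elements. Split $O$ uniformly at random into halves $O_u$ and $O_v$. The split is part of the MDP and is not revealed to the estimator.

In world $\omega$, states have the following *types*:

- states in $O_u$ have type $u$, and states in $O_v$ have type $v$;
- other states in $D_\omega$ have type $\omega$;
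- states outside $D_\omega$ have type $1-\omega$.

Moving to type 0 or 1 means moving to $s_0$ or $s_1$. Moving to type $u$ or $v$ means drawing a fresh uniform point of $O_u$ or $O_v$. Episodes start with such a draw of type $v$.

**Dynamics.** Fix integers $m,\ell\ge1$ with $(m+1)(\ell+1)\le T$, and numbers $p_0,\dots,p_m\in[0,1]$. Put $\beta:=1/(2m+1)$. Time is divided into blocks $j=0,\dots,m$. Each block has $\ell$ *holding steps* followed by one closing step.

In a holding step of block $j$, action 1 moves to the current type. Action 0 *resets* the type according to

$$
\lambda_j(v)=\frac{p_j}{2m},\qquad\lambda_j(u)=p_j\Big(1-\frac1{2m}\Big),\qquad\lambda_j(0)=\lambda_j(1)=\frac{1-p_j}2 .
$$

For $j<m$, the closing step ignores the action and follows this table.

| Current type | Next type, with probability $1-\beta$ | Next type, with probability $\beta$ |
|---|---|---|
| $b\in\{0,1\}$ | $b$ | $1-b$ |
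| $u$ | $v$ | $1-\omega$ |
| $v$ | $\omega$ | $1-\omega$ |

The closing step of block $m$ gives reward $b$ in type $b\in\{0,1\}$, and reward $\omega$ in types $u$ and $v$. That step and all later steps lead to $s_0$. All other rewards are zero.

**Bisimulation and values.** Define the *bit* of a state to be $\omega$ inside $D_\omega$ and $1-\omega$ outside it. The bit is a function of $\phi^\omega(s)$.

Holding with action 1 preserves the bit, and a reset ignores the current state. Each of the first $m$ closing steps flips the bit with probability $\beta$. The only possibly nonzero reward equals the bit. Moreover, the next bit determines the next cell of $\phi^\omega$. Thus $\phi^\omega$ is a bisimulation in world $\omega$, for every split.

Under $\pi_e$, the bit starts at $\omega$ and undergoes $m$ independent flips, each with probability $\beta$. The values $J_\omega$ therefore do not depend on the split, and

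$$
J_1-J_0=(1-2\beta)^m=\exp\Big(-2m\operatorname{artanh}\frac1{2m}\Big)\ge\frac13 .
$$

The inequality holds because $\operatorname{artanh}(y)/y$ is increasing on $(0,1)$.

**Indistinguishability.** Obtain the *visible type* by merging $u$ and $v$ into a symbol $*$. Under $\pi_b$, the actions are independent fair bits in both worlds. Condition on an action sequence with at least one reset in every block. This event fails with probability at most $(m+1)2^{-\ell}$.

Holding steps act on visible types identically in both worlds, as do closing steps from types 0 and 1.

At a closing step, the current type was drawn at the last reset of that block. Given the visible past and the visible type $*$, it is therefore $v$ with probability $1/(2m)$. For $j<m$, the next visible type is then

$$
*\ \text{ with probability }\Big(1-\frac1{2m}\Big)(1-\beta)=1-2\beta,\qquad
\omega\ \text{ with probability }\frac{1-\beta}{2m}=\beta,
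$$

and $1-\omega$ with probability $\beta$. This law does not depend on $\omega$.

The rewards agree unless the visible type at the last closing step is $*$, which has probability $p_m$. The laws of one visible episode, including actions and rewards, thus have total variation distance at most

$$
\tau:=(m+1)2^{-\ell}+p_m .
$$

It remains to account for the points drawn from $O$. Condition on all type sequences, which are independent of the split. There are at most $nT$ draws, and two of them coincide with probability at most $(nT)^2/(2\Lambda)$. Given no coincidence, and averaging over the split, symmetry makes the draws a uniformly random sequence of distinct points of $O$.

The two data laws, averaged over the split, consequently have total variation distance at most $n\tau+(nT)^2/\Lambda$. Choose $\Lambda\ge12(nT)^2$. If $n\tau\le1/4$, this distance is at most $1/3$. The two-point bound then gives a world and a split with expected error at least

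$$
\frac12\cdot\frac13\cdot\frac23=\frac19>\frac1{10}.
$$

Accuracy $1/10$ therefore requires $n>1/(4\tau)$.

**Coverage.** Under every policy, the state given its type has the same law. It suffices to compare type probabilities and multiply by 2 for the action. After the last closing step, the state is $s_0$ under every policy.

*Part (a).* Take $m=1$, $\ell=\lfloor T/2\rfloor-1$, $p_0=1$, and $p_1=0$.

Throughout block 0, the type is $v$ under $\pi_e$, and it is $v$ with probability at least $1/2$ under $\pi_b$. Throughout block 1, types $\omega$ and $1-\omega$ have probabilities $2/3$ and $1/3$ under $\pi_e$. Each has probability at least $1/3$ under $\pi_b$.

Thus $\pi_e$ is 4-covered. Since $\tau=4\cdot2^{-\lfloor T/2\rfloor}$, part (a) follows.

*Part (b).* Take $m=\ell=\lfloor\sqrt T\rfloor-1$ and $p_j=2^{-(j+1)}$. After any holding step of block $j$, the law of the type under $\pi_b$ is at least $\lambda_j/2$. It therefore gives probability at least $1/8$ to each of types 0 and 1, at least $p_j/4$ to $u$, and at least $p_j/(4m)$ to $v$.

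Under any policy, type $u$ can arise only from a reset in the current block, so its probability is at most $\ell p_j$. Type $v$ arises from such a reset, from type $u$ at the previous closing step, or from the initial state. With $p_{-1}:=1$, its probability is at most

$$
\ell p_j+\ell p_{j-1}=3\ell p_j .
$$

All type ratios after holding steps are thus at most $\max(8,4\ell,12m\ell)\le12T$. Closing steps ignore the action, so they preserve this bound, and the initial ratio is 1. Hence every policy is $24T$-covered.

Finally, $\tau\le3(m+1)2^{-(m+1)}$, which proves part (b). ∎
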